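# Condition numbers of circulant preconditioned exponentials of Hermitian Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n[f]$ be the Toeplitz matrix generated by a real integrable function $f$, and let $c_n[f]$ be its optimal circulant preconditioner. We show that the condition numbers of $e^{A_n[f]}$ preconditioned by $e^{c_n[f]}$ are bounded in $n$ if and only if $e^f$ is a Muckenhoupt $\mathcal A_2$ weight. Otherwise they tend to infinity for every choice of Hermitian positive definite circulant preconditioners. For $n\ge2$ and $\mathcal A_2$ characteristic at most $R$, where $R\ge2$, we determine the logarithm of the worst condition number up to absolute constant factors. The worst case over all $n$ is $\exp(\Theta(\log^2R))$, although for each continuous $f$ the limit as $n\to\infty$ is bounded by a polynomial in $R$.

**Keywords:** Toeplitz matrices, matrix exponential, circulant preconditioners, Muckenhoupt weights, PCG

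**MSC:** 65F08, 15A16, 15B05, 47B35, 42A50

## 1. Introduction

Our starting point is a theorem of Hon [14]. Let $c_n[f]$ be T. Chan's optimal circulant preconditioner [7] for the Toeplitz matrix $A_n[f]$. If $f$ is continuous and $n$ is large, then $e^{-c_n[f]}e^{A_n[f]}$ is the identity plus a matrix of low rank plus a matrix of small norm. Such a decomposition counts the outlying eigenvalues but does not locate them. We ask how far out they can lie, and for which $f$ they stay away from zero and infinity.

Exponentials of Toeplitz matrices arise when integro-differential equations with convolution kernels are discretised [20]. Singular kernels lead to unbounded generating functions, for which the question is already nontrivial in its qualitative form.

Optimal preconditioners for functions of matrices were introduced by Jin, Zhao and Tam [18]. The clustering theory of [14] was extended to analytic functions in [16] and to other circulants in [15]. Spectral distributions of symmetrised functions of Toeplitz matrices were found in [10]. For $A_n[f]$ itself, a jump of $f$ can produce logarithmically many outliers [24]. For bounded symbols with some regularity, the exponential of an infinite Toeplitz matrix was compared with the Toeplitz matrix of $e^f$ in [4, 9]. We know of no earlier condition number estimate for the preconditioned exponential beyond the elementary one, $e^{2(\sup f-\inf f)}$.

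Except in Lemma 4.1 and Section 5, generating functions are real and integrable. For Hermitian positive definite $A$ and $B$, let $\kappa(B^{-1}A)$ be the ratio of the extreme eigenvalues of $B^{-1}A$. We study
$$\kappa_n(f)=\kappa\big(e^{-c_n[f]}e^{A_n[f]}\big),$$
which governs the standard error bound for preconditioned conjugate gradients. It turns out to be controlled by the Muckenhoupt characteristic of $w=e^f$,
$$[w]=\sup_I\frac1{|I|^2}\int_Iw\int_Iw^{-1},$$
where $I$ runs over the arcs of the unit circle. We write $w\in\mathcal A_2$ if $[w]<\infty$. Our results are the following.

1. The sequence $\kappa_n(f)$ is bounded if and only if $e^f\in\mathcal A_2$. If this fails, no Hermitian positive definite circulants give bounded condition numbers, even along a subsequence (Corollary 4.4).
2. For all $n\ge2$ and $R\ge2$, up to absolute constant factors,
$$\sup_{[e^f]\le R}\log\kappa_n(f)\asymp\log R\cdot\log\min\Big\{R,\ 2+\frac{\log n}{\log R}\Big\}$$
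(Theorem 4.6). In particular, no bound that is uniform in $n$ can be polynomial in $[e^f]$.
3. For continuous $f$ the limit of $\kappa_n(f)$ exists and lies between absolute multiples of $[e^f]$ and $[e^f]^8$ (Theorem 4.8).

The main difficulty is that the exponential is not operator monotone, so inequalities between $A_n[f]$ and $c_n[f]$ cannot be exponentiated. We instead follow $e^{-tA_n[f]/2}x$ in a weighted norm that changes with $t$.

The paper is arranged as follows. Section 2 describes the two matrices in the Fourier basis, and Section 3 collects facts about weights. The main results are proved in Section 4. Section 5 gives a sufficient condition for complex $f$, and Section 6 treats two examples.

## 2. The matrices $c_n[f]$ and $A_n[f]$ in the Fourier basis

We write $z=e^{\mathbf i\theta}$ and integrate over the circle with respect to $d\theta/2\pi$. Unmarked norms are $L^2$ norms or the associated operator norms. The letters $C,C_0,C_1$ denote positive absolute constants, and $C$ may change from line to line. Inequalities between Hermitian matrices are meant in the sense of quadratic forms.

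Let $a_k$ be the Fourier coefficients of $f$. Then $A_n[f]=(a_{j-k})_{j,k=0}^{n-1}$, and $c_n[f]$ is the circulant with first column
$$c_k=\frac{(n-k)a_k+ka_{k-n}}n,\qquad0\le k<n.$$
We identify $\mathbb C^n$ with $\mathcal P_n=\operatorname{span}\{1,z,\dots,z^{n-1}\}$ and let $\Pi_n$ be the Fourier truncation onto $\mathcal P_n$. Thus $A_n[f]x=\Pi_n(fx)$.

For $0\le j<n$ put $\theta_j=2\pi j/n$ and
$$\phi_j(\theta)=\frac{e^{-\mathbf i\theta_j/2}}{\sqrt n}\sum_{m=0}^{n-1}e^{\mathbf im(\theta-\theta_j)}=\frac{e^{\mathbf i(n-1)\theta/2}}{\sqrt n}\,\frac{\sin(n\theta/2)}{\sin((\theta-\theta_j)/2)}.$$
This orthonormal basis diagonalises the circulants, and the cyclic shift $Z$ satisfies $Z\phi_j=e^{\mathbf i\theta_j}\phi_j$. In this basis
$$c_n[f]=\frac1n\sum_{k=0}^{n-1}Z^{-k}A_n[f]Z^k\tag{2.1}$$
is the diagonal part of $A_n[f]$. The two matrices have the same trace, so $e^{-c_n[f]}e^{A_n[f]}$ has determinant one. Its extreme eigenvalues therefore satisfy
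$$\lambda_{\min}\le1\le\lambda_{\max}.\tag{2.2}$$
Adding a constant to $f$ changes neither $\kappa_n(f)$ nor $[e^f]$.

We need the Fejér kernel and the modified conjugate Dirichlet kernel,
$$F_n(\theta)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)e^{\mathbf ik\theta},\qquad\Gamma_n(\theta)=\sin^2\frac{n\theta}2\cot\frac\theta2=\sum_{k=1}^{n-1}\sin k\theta+\frac12\sin n\theta.$$
Set
$$d_j(f)=\int f(\theta)F_n(\theta-\theta_j),\qquad b_j(f)=\int f(\theta)\Gamma_n(\theta-\theta_j).$$
The first lemma records the known Fejér formula [5] and the Cauchy-like form of a Toeplitz matrix (compare [12]).

**Lemma 2.1.** *In the basis $(\phi_j)$, the matrix $A_n[f]$ has diagonal entries $d_j(f)$ and off-diagonal entries*
$$\frac{b_j(f)-b_k(f)}{n\sin((\theta_j-\theta_k)/2)}.$$

*Proof.* The entries are $\int f\phi_k\overline{\phi_j}$. On the diagonal use $|\phi_j|^2=F_n(\theta-\theta_j)$. Off the diagonal use $1/(\sin s\sin t)=(\cot s-\cot t)/\sin(t-s)$. ∎

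**Lemma 2.2.** *For real $\beta_0,\dots,\beta_{n-1}$, the trigonometric polynomial*
$$u(\theta)=\frac4n\sin(n\theta)\sum_{l=0}^{n-1}\beta_lF_n(\theta-\theta_l)$$
*satisfies $d_j(u)=0$ and $b_j(u)=\beta_j$ for all $j$, and $\|u\|_\infty\le4\max_l|\beta_l|$.*

*Proof.* The bound follows from $F_n\ge0$ and $\sum_lF_n(\theta-\theta_l)=n$. Next,
$$\sin(n\theta)F_n(\theta)=\sum_{k=1}^{2n-1}\Big(1-\frac{|k-n|}n\Big)\sin k\theta.$$
With $\Delta=\theta_j-\theta_l$, the coefficients of $\beta_l$ in $d_j(u)$ and $b_j(u)$ are therefore
$$\frac4n\sum_{k=1}^{n-1}\frac kn\Big(1-\frac kn\Big)\sin k\Delta\qquad\text{and}\qquad\frac2n\Big(\frac12+\sum_{k=1}^{n-1}\frac kn\cos k\Delta\Big).$$
Pairing $k$ with $n-k$ shows that the first is zero and the second is $\frac1n\sum_{k=0}^{n-1}\cos k\Delta=\delta_{jl}$. ∎

Lemma 2.2 lets us prescribe the off-diagonal part in Lemma 2.1 without changing the preconditioner. The next lemma shows that no other circulant can do much better than $e^{c_n[f]}$.

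**Lemma 2.3.** *For real $f\in L^1$ and every Hermitian positive definite circulant $B_n$,*
$$\|A_n[f]-c_n[f]\|\le\log\kappa_n(f)\qquad\text{and}\qquad\kappa_n(f)\le\kappa\big(B_n^{-1}e^{A_n[f]}\big)^2.$$

*Proof.* The logarithm is operator monotone. Applying it to $\lambda_{\min}e^{c_n[f]}\le e^{A_n[f]}\le\lambda_{\max}e^{c_n[f]}$ and using (2.2) gives the first bound.

For the second, put $\kappa=\kappa(B_n^{-1}e^{A_n[f]})$ and scale $B_n$ so that $\kappa^{-1/2}B_n\le e^{A_n[f]}\le\kappa^{1/2}B_n$. Then $\|A_n[f]-\log B_n\|\le\frac12\log\kappa$. By (2.1), the same bound holds for $c_n[f]-\log B_n$. Since circulants commute, $\kappa^{-1/2}B_n\le e^{c_n[f]}\le\kappa^{1/2}B_n$. Hence $\kappa^{-1}e^{c_n[f]}\le e^{A_n[f]}\le\kappa e^{c_n[f]}$. ∎

## 3. Preliminaries on weights

We refer to [11] for Hardy spaces. Let $P$ be the orthogonal projection of $L^2$ onto $H^2$, and let $Q=I-P$. The conjugate function $\tilde v$ has mean zero and satisfies $v+\mathbf i\tilde v\in H^2$ and $v-\mathbf i\tilde v\in\overline{H^2}$ for $v\in L^2$. By Zygmund's theorem, $e^{s|\tilde v|}$ is integrable if $v$ is real and $s\|v\|_\infty<\pi/2$.

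**Definition.** For a weight $w=e^f$ put $\|x\|_w^2=\int|x|^2w$. Let $K(f)\in[1,\infty]$ be the least constant with $\|Px\|_w\le K(f)\|x\|_w$ for all trigonometric polynomials $x$. We set $K(f)=\infty$ if $w\notin L^1$.

By Fejér's theorem and Fatou's lemma, this inequality extends to all bounded $x$. For $w\in L^1$ we have
$$K(f)=(1-\rho^2)^{-1/2},\qquad\rho=\sup\Big|\int p\bar qw\Big|,\tag{3.1}$$
where the supremum is over trigonometric polynomials $p=Pp$ and $q=Qq$ with $\|p\|_w=\|q\|_w=1$. In particular, $Q$ has the same weighted norm as $P$.

**Lemma 3.1** ([17, 22, 2]). *For real $f\in L^1$,*
$$C_0^{-1}[e^f]^{1/2}\le K(f)\le C_0[e^f].$$

This is the Hunt–Muckenhoupt–Wheeden theorem with Petermichl's linear bound. The version in [2] covers the circle. We also need the Helson–Szegő theorem [13] in the quantitative form of Arocena, Cotlar and Sadosky. We recall its proof to fix the constants.

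**Lemma 3.2** ([3]). *Let $f\in L^1$ be real and $1\le K<\infty$. Then $K(f)\le K$ if and only if $f=\gamma+u+\tilde v$ with a real constant $\gamma$ and real measurable functions $u,v$ such that*
$$|v|<\pi/2\quad\text{and}\quad\cosh u\le K\cos v\quad\text{almost everywhere}.$$

*Proof.* Either condition implies $w=e^f\in L^1$. Put $r=(1-K^{-2})^{1/2}$ and write $w=|\psi|^2$ with $\psi$ outer. By Nehari's theorem, $\rho$ is the distance from $\bar\psi/\psi$ to $H^\infty$, and this distance is attained. So $\rho\le r$ implies $|w-H|\le rw$ for some $H\in H^1$. The converse holds because $\int p\bar qH=0$.

If we write $H=K^{-1}we^{-u-\mathbf iv}$ with $|v|\le\pi$, the inequality $|w-H|\le rw$ becomes the displayed condition. Finally, a function with argument $-v$, where $\|v\|_\infty<\pi/2$, lies in $H^1$ exactly when it is a positive multiple of $e^{\tilde v-\mathbf iv}$. For our $H$ this says that $f-u-\tilde v$ is constant. ∎

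It follows that $K(-f)=K(f)$ and that
$$K(\tilde v)\le\sec\|v\|_\infty\qquad\text{for real $v$ with }\|v\|_\infty<\pi/2.\tag{3.2}$$

The last lemma is a weighted inequality of Marcinkiewicz–Zygmund type (compare [21]).

**Lemma 3.3.** *Let $f\in L^1$ be real with $K=K(f)<\infty$. Then for all $n$,*
$$(2K)^{-2}e^{c_n[f]}\le A_n[e^f]\le(2K)^6e^{c_n[f]}.$$

*Proof.* Put $w=e^f$. For $x\in\mathcal P_n$ and $0\le k<n$ we have $Z^kx=P(z^{k-n}x)+z^nQ(z^{k-n}x)$. As $Z^n=I$, it follows that $\|Z^kx\|_w\le2K\|x\|_w$ for all integers $k$. By (2.1),
$$(2K)^{-2}c_n[w]\le A_n[w]\le(2K)^2c_n[w].$$

Since $\Pi_n=P-z^nPz^{-n}$, the rank one projection
$$x\mapsto\langle x,\phi_j\rangle\phi_j=\frac1n\sum_{k=0}^{n-1}e^{-\mathbf ik\theta_j}Z^k\Pi_nx$$
has norm at most $(2K)^2$ in $L^2(w)$. That norm equals $(d_j(w)d_j(1/w))^{1/2}$. Jensen's inequality gives $d_j(1/w)^{-1}\le e^{d_j(f)}\le d_j(w)$. Hence $e^{c_n[f]}\le c_n[w]\le(2K)^4e^{c_n[f]}$, and the lemma follows. ∎

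## 4. Condition numbers of the preconditioned matrices

### 4.1. Boundedness of $\kappa_n(f)$

We first compare the exponential of a Toeplitz matrix with a weighted norm. The argument is related to the link between weights and commutators found by Coifman, Rochberg and Weiss [8]. We allow complex functions for use in Section 5.

**Lemma 4.1.** *Let $g=U+\tilde V$ with $U,V\in L^\infty$. Put $u=\operatorname{Re}U$ and $v=\operatorname{Re}V$, and assume $\nu=\|v\|_\infty<\pi/2$. Let*
$$E=\|u\|_\infty+2\big(\|U\|_\infty+\|V\|_\infty\big)\log(e\sec\nu).$$
*Then for all $n$ and $x\in\mathcal P_n$,*
$$e^{-E}\|x\|^2\le\int\big|e^{-A_n[g]/2}x\big|^2e^{\tilde v}\le e^E\|x\|^2.$$

*Proof.* Let $x\ne0$. For $0\le t\le1$ put
$$y=e^{-tA_n[g]/2}x,\qquad\omega=e^{t\tilde v},\qquad N(t)=\|y\|_\omega^2.$$
Zygmund's theorem allows differentiation under the integral. Since $\partial_ty=-\frac12\Pi_n(gy)$ and $\operatorname{Re}g=u+\tilde v$, the unbounded term $\tilde v|y|^2$ cancels:
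$$N'(t)=-\int u|y|^2\omega+\operatorname{Re}\int\big((I-\Pi_n)(gy)\big)\bar y\,\omega.$$

Now $I-\Pi_n=Q+z^nPz^{-n}$. Also $g-(U+\mathbf iV)\in H^2$ and $g-(U-\mathbf iV)\in\overline{H^2}$. As $y\in\mathcal P_n$, this gives
$$(I-\Pi_n)(gy)=Q\big((U+\mathbf iV)y\big)+z^nP\big(z^{-n}(U-\mathbf iV)y\big).$$
By (3.2), $P$ and $Q$ have norm at most $\sec(t\nu)$ in $L^2(\omega)$. Therefore
$$|N'(t)|\le\Big(\|u\|_\infty+2\big(\|U\|_\infty+\|V\|_\infty\big)\sec(t\nu)\Big)N(t).$$

By concavity $\cos(t\nu)\ge1-t+t\cos\nu$, so for $\nu>0$,
$$\int_0^1\sec(t\nu)\,dt\le\frac{\log\sec\nu}{1-\cos\nu}\le1+\log\sec\nu.$$
For $\nu=0$ the integral is $1$. Thus $|\log(N(1)/N(0))|\le E$. ∎

**Theorem 4.2.** *Let $f=u+\tilde v$, where $u,v$ are real and bounded and $\|v\|_\infty<\pi/2$. Then for all $n$,*
$$\log\kappa_n(f)\le8\big(\|u\|_\infty+2\big)\log\big(e\sec\|v\|_\infty\big).$$

*Proof.* Lemma 4.1 with $U=u$ and $V=v$ says that
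$$e^{-E}e^{A_n[f]}\le A_n[e^{\tilde v}]\le e^Ee^{A_n[f]}.$$
Lemma 3.3 and (3.2) compare $A_n[e^{\tilde v}]$ with $e^{c_n[\tilde v]}$. The latter lies between $e^{-\|u\|_\infty}e^{c_n[f]}$ and $e^{\|u\|_\infty}e^{c_n[f]}$. With $s=\log(e\sec\nu)\ge1$ we obtain
$$\log\kappa_n(f)\le2E+8\log(2\sec\nu)+2\|u\|_\infty\le\big(8\|u\|_\infty+2\pi+8\big)s.\qquad∎$$

For the converse we look at the two matrices near the place where the circulant wraps around.

**Theorem 4.3.** *For every real $f\in L^1$, with $K=K(f)\in[1,\infty]$,*
$$\liminf_{n\to\infty}\kappa_n(f)\ge\big(K+\sqrt{K^2-1}\big)^2.$$

*Proof.* Suppose that $\liminf\kappa_n(f)<\kappa<\infty$. By (2.2) and compactness, there is $\sigma$ with $0<\sigma\le1\le\sigma\kappa$ such that, along a subsequence,
$$\sigma e^{c_n[f]}\le e^{A_n[f]}\le\sigma\kappa e^{c_n[f]}.\tag{4.1}$$

Define an isometry $J_n:\mathcal P_n\to L^2$ by $J_nz^k=z^k$ for $k<n/2$ and $J_nz^k=z^{k-n}$ for $k\ge n/2$. Put
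$$\mathbf C_n=J_nc_n[f]J_n^*,\qquad\mathbf A_n=J_nA_n[f]J_n^*.$$
These operators also satisfy (4.1). For $-n/2\le j,k<n/2$ write $m=j-k$ and $m^*=m-n\operatorname{sgn}m$. The $(j,k)$ entry of $\mathbf C_n$ is
$$\Big(1-\frac{|m|}n\Big)a_m+\frac{|m|}na_{m^*}.$$
That of $\mathbf A_n$ is $a_{m^*}$ if exactly one of $j,k$ is negative, and $a_m$ otherwise.

By the Riemann–Lebesgue lemma, $\mathbf C_n-\mathbf A_n$ converges entrywise to a matrix $\mathbf W$. Its entries are $a_{j-k}$ if exactly one of $j,k$ is negative, and zero otherwise. Lemma 2.3 shows that $\mathbf W$ is a bounded self-adjoint operator. Its column $k=0$ is square summable and $f$ is real, so $f\in L^2$.

Let $\mathbf C$ be the self-adjoint operator of multiplication by $f$, and put $\mathbf A=\mathbf C-\mathbf W$. The trigonometric polynomials are dense in the weighted space $L^2(1+f^2)$, so they form a core for both operators. On this core $\mathbf A=P\mathbf CP+Q\mathbf CQ$. Hence $\mathbf A$ commutes with the unitary operator $P-Q$.

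In a fixed column $k$, the indices $m^*$ with $m\ne0$ are distinct and satisfy $|m^*|\ge n/2-|k|$. Since $(a_m)\in\ell^2$, we get $\mathbf C_nz^k\to\mathbf Cz^k$ and $\mathbf A_nz^k\to\mathbf Az^k$ in $L^2$. Convergence on a core implies that every bounded continuous function of these operators converges strongly [23, Theorems VIII.25 and VIII.20].

Add $I$ to each term of (4.1), invert, and pass to the limit. This gives
$$(I+\sigma\kappa e^{\mathbf C})^{-1}\le(I+e^{\mathbf A})^{-1}\le(I+\sigma e^{\mathbf C})^{-1}.$$
The order of resolvents is the reverse of the order of quadratic forms [19, Theorem VI.2.21]. So, with $w=e^f$, the domain of $e^{\mathbf A/2}$ is $\mathcal D=L^2\cap L^2(w)$, and
$$\sigma\|x\|_w^2\le\|e^{\mathbf A/2}x\|^2\le\sigma\kappa\|x\|_w^2,\qquad x\in\mathcal D.$$
Consequently $P$ preserves $\mathcal D$, and
$$\|(P-Q)x\|_w^2\le\kappa\|x\|_w^2,\qquad x\in\mathcal D.\tag{4.2}$$

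The space $\mathcal D$ is dense in $L^2$ and invariant under multiplication by $z^{\pm1}$. Choose $x\in\mathcal D$ with mean $1$. Then $1=Px-zP(z^{-1}x)\in\mathcal D$. Hence $w\in L^1$, and $\mathcal D$ contains all trigonometric polynomials.

Finally, apply (4.2) to $x=p+q$, with $p,q$ as in (3.1) and the phase of $q$ chosen so that $\int p\bar qw\le0$. We obtain $\rho<1$ and
$$\kappa\ge\frac{1+\rho}{1-\rho}=\big(K+\sqrt{K^2-1}\big)^2.\qquad∎$$

**Corollary 4.4.** *For real $f\in L^1$ the following are equivalent.*

*(a) $e^f\in\mathcal A_2$.*

*(b) $\sup_n\kappa_n(f)<\infty$.*

*(c) There are Hermitian positive definite circulants $B_n$ with $\liminf_n\kappa(B_n^{-1}e^{A_n[f]})<\infty$.*

*Proof.* By Lemmas 3.1 and 3.2 and Theorem 4.2, (a) implies (b). Clearly (b) implies (c). By Lemma 2.3, Theorem 4.3 and Lemma 3.1, (c) implies (a). ∎

**Remark.** Under these conditions Lemma 3.3 shows that $e^{A_n[f]}$ is also spectrally equivalent to the Toeplitz matrix $A_n[e^f]$, uniformly in $n$.

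### 4.2. The worst case for a given characteristic

Both factors in the bound of Theorem 4.2 can be of order $\log[e^f]$. The next construction shows that their product does occur. It uses a logarithmic singularity to spread out the diagonal in Lemma 2.1, and a bounded oscillating term to make all other entries positive.

**Lemma 4.5.** *Let $r,\ell,n$ be integers with $1\le r\le\ell$, $\ell\ge2$ and $n\ge2^{\ell+3}$. There is a real trigonometric polynomial $f$ of degree less than $2n$ such that*
$$[e^f]\le Ce^{112r}\ell^2\qquad\text{and}\qquad\kappa_n(f)\ge C^{-1}4^{-r}\binom{\ell-1}{r-1}.$$

*Proof.* Put $\alpha=1-1/\ell$, $\eta=\alpha\log2$ and $h=6\pi\eta r<14r$. Let
$$v(\theta)=\alpha\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\frac{\sin k\theta}k.$$
This is a Fejér mean of the function $\alpha(\pi-\theta)/2$ on $(0,2\pi)$, so $\|v\|_\infty\le\alpha\pi/2$. By (3.2), $K(\tilde v)\le1/\sin(\pi/(2\ell))\le\ell$. Direct computation gives $b_j(\tilde v)=v(\theta_j)/2$, which has modulus less than $1$.

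Take $u$ from Lemma 2.2 with $\beta_j=hj/n-b_j(\tilde v)$, and set
$$f=\alpha\log n+u+\tilde v.$$
Since $\|u\|_\infty\le4(h+1)$, Lemma 3.1 gives $[e^f]\le e^{2\|u\|_\infty}[e^{\tilde v}]\le Ce^{112r}\ell^2$.

We next estimate the entries of $A_n[f]$ in the basis $(\phi_j)$. Write this matrix as $M=D+G$, where $D$ is its diagonal part. As $b_j(f)=hj/n$, Lemma 2.1 gives
$$G_{jk}=\frac{h|j-k|}{n^2\sin(\pi|j-k|/n)}>0\qquad(j\ne k).$$
In particular,
$$G_{p,n-q}=G_{n-q,p}\ge\frac h{2\pi(p+q)}\qquad(1\le p,q\le n/4).\tag{4.3}$$

The diagonal entries are
$$d_j(f)=\alpha\log n-\alpha\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)^2\frac{\cos k\theta_j}k.$$
Let $j\ne0$. Replacing $(1-k/n)^2$ by $1$ changes the sum by at most $2$. By summation by parts, extending it to all $k\ge1$ then changes it by at most $1/(n\sin(\theta_j/2))\le1/2$. The full series equals $-\log(2\sin(\theta_j/2))$. Hence $d_j(f)-\alpha\log\min\{j,n-j\}$ is bounded by an absolute constant.

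For $0\le m\le\ell$ let
$$S_m=\{j:\ 2^m\le\min\{j,n-j\}<2^{m+1}\}.$$
Let $\chi_m$ be $2^{-(m+1)/2}$ times the indicator vector of $S_m$. These vectors are orthonormal, and $|d_j(f)-\eta m|\le C_1$ for $j\in S_m$. If $m<m'\le\ell$ and $j\in S_{m'}$, then (4.3) applies to $j$ and $2^m$ of the indices in $S_m$, with $p+q\le3\cdot2^{m'}$. Thus
$$(G\chi_m)_j\ge2^m\,\frac h{6\pi2^{m'}}\,2^{-(m+1)/2}=\eta r\,2^{-(m'-m)/2}(\chi_{m'})_j.$$

We now compare $M$ with a triangular matrix. Let $X$ have columns $\chi_0,\dots,\chi_\ell$, and let $L$ be lower triangular with
$$L_{mm}=\eta m,\qquad L_{m'm}=\eta r\,2^{-(m'-m)/2}\quad(m'>m).$$
Writing $\succeq$ for the entrywise order, we have shown that $MX\succeq X(L-C_1I)$. For large $s$, both $M+sI$ and $L+(s-C_1)I$ have nonnegative entries. Induction gives $(M+sI)^kX\succeq X(L+(s-C_1)I)^k$ for all $k$. Summing the exponential series, we obtain
$$e^M\succeq0,\qquad e^MX\succeq e^{-C_1}Xe^L.\tag{4.4}$$

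The first column of $e^L$ can be computed. Write $(e^{tL})_{m0}=2^{-m/2}p_m(t)$. Then
$$p_m'=\eta mp_m+\eta r\sum_{k<m}p_k,\qquad p_m(0)=\delta_{m0}.$$
The solution is given by the Taylor coefficients in $\zeta$ of
$$p(t,\zeta)=\Big(\frac{1-\zeta}{1-e^{\eta t}\zeta}\Big)^r,$$
because $\partial_tp=\eta\zeta\,\partial_\zeta p+\eta r\zeta(1-\zeta)^{-1}p$ and $p(0,\zeta)=1$. Hence $e^{-\eta\ell}p_\ell(1)$ is the coefficient of $\zeta^\ell$ in
$$\Big(1+(1-e^{-\eta})\frac\zeta{1-\zeta}\Big)^r.$$
Keep only the last term of the binomial expansion. As $1-e^{-\eta}\ge1-2^{-1/2}>1/4$, the coefficient is at least $4^{-r}\binom{\ell-1}{r-1}$.

Finally, (2.2) and (4.4) give
$$\kappa_n(f)\ge\chi_\ell^Te^{-D/2}e^Me^{-D/2}\chi_0\ge e^{-2C_1}e^{-\eta\ell/2}(e^L)_{\ell0}\ge e^{-2C_1}e^{\eta\ell/2}2^{-\ell/2}4^{-r}\binom{\ell-1}{r-1}.$$
Since $e^{\eta\ell/2}2^{-\ell/2}=2^{-1/2}$, the lemma follows. ∎

**Theorem 4.6.** *Let $n\ge2$ and $R\ge2$, and put*
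$$\mu=\min\Big\{R,\ 2+\frac{\log n}{\log R}\Big\}.$$

*(a) Every real $f\in L^1$ with $[e^f]\le R$ satisfies $\log\kappa_n(f)\le C\log R\,\log\mu$.*

*(b) There is a real trigonometric polynomial $f$ of degree less than $2n$ with $[e^f]\le R$ such that*
$$\log\kappa\big(B_n^{-1}e^{A_n[f]}\big)\ge C^{-1}\log R\,\log\mu$$
*for every Hermitian positive definite circulant $B_n$, and in particular for $B_n=e^{c_n[f]}$.*

*Proof.* (a) By Lemmas 3.1 and 3.2 we may assume that $f=u+\tilde v$ with $\|u\|_\infty\le\log(2C_0R)$, $\|v\|_\infty<\pi/2$ and $\sec\|v\|_\infty\le C_0R$. Theorem 4.2 gives $\log\kappa_n(f)\le C\log^2R$.

For the other bound, note that $\kappa_n(f)=\|Y\|^2\|Y^{-1}\|^2$ with $Y=e^{-c_n[f]/2}e^{A_n[f]/2}$. For $0<\tau<1$,
$$Y=e^{-\tau c_n[f]/2}\Big(e^{-(1-\tau)c_n[f]/2}e^{(1-\tau)A_n[f]/2}\Big)e^{\tau A_n[f]/2}.$$
As $\|c_n[f]\|\le\|A_n[f]\|$ by (2.1), it follows that
$$\log\kappa_n(f)\le\log\kappa_n((1-\tau)f)+4\tau\|A_n[f]\|.$$

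The matrix $A_n[\tilde v]$ is also generated by the convolution of $v$ with the conjugate Dirichlet kernel of degree $n-1$, whose $L^1$ norm is at most $C\log n$. Hence $\|A_n[f]\|\le C(\log R+\log n)$. Moreover $\sec((1-\tau)\pi/2)\le1/\tau$. Theorem 4.2 now gives
$$\log\kappa_n(f)\le C\log R\,\log(e/\tau)+C\tau(\log R+\log n).$$
Taking $1/\tau=2+\log n/\log R$ completes the proof of (a).

(b) By Lemma 2.3 it suffices to bound $\kappa_n(f)$ from below. First take $f=\frac12(\log R)\sin((n-1)\theta)$, so that $[e^f]\le R$. The bottom left entry of $A_n[f]-c_n[f]$ is $\frac{n-1}n(a_{n-1}-a_{-1})$, which has modulus at least $\frac18\log R$. By Lemma 2.3, $\log\kappa_n(f)\ge\frac18\log R$. This settles the case $\mu\le\mu_0$ for any absolute constant $\mu_0$.

Now let $\mu>\mu_0$, so that $R>\mu_0$ as well. Put
$$r=\Big\lfloor\frac{\log R}{448}\Big\rfloor,\qquad q=\lfloor\mu^{1/8}\rfloor,\qquad\ell=rq.$$
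If $\mu_0$ is large enough, then $r\ge2$ and $\ell+3\le(\mu-2)\log R\le\log n$. Lemma 4.5 therefore applies, and its polynomial satisfies $[e^f]\le CR^{1/2}\log^2R\le R$. Since $\binom{\ell-1}{r-1}\ge q^{r-1}$, we get, again for large $\mu_0$,
$$\log\kappa_n(f)\ge(r-1)\log(q/4)-C\ge C^{-1}\log R\,\log\mu.\qquad∎$$

**Remark.** Taking the supremum over $n$ in Theorem 4.6 gives
$$\sup_n\ \sup_{[e^f]\le R}\kappa_n(f)=\exp\big(\Theta(\log^2R)\big),\qquad R\ge2.$$
If $n$ is at most a fixed power of $R$, the worst case is polynomial in $R$.

### 4.3. The limit for continuous generating functions

The polynomials of Lemma 4.5 oscillate at the frequency $n$. We show that for a fixed continuous $f$ the superpolynomial effect disappears in the limit. The proof combines Wiener–Hopf factorisation with a weighted estimate on narrow spectral subspaces, in the spirit of Agmon's decay estimates [1].

**Lemma 4.7.** *Let $f$ be real and bounded, let $K=K(f)$, and let $Ty=P(fy)$ on $H^2$. Then*
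$$\int\big|e^{-T/2}y\big|^2e^f\le CK^4\|y\|^2,\qquad y\in H^2.$$

*Proof.* Put $\epsilon=1/(\pi K)$ and $\delta=1/(6K)$. Take $u,v$ from Lemma 3.2. Since $\cos v\ge1/K$ and $|u|\le\log(2K)$,
$$\cos((1+\epsilon)v)\ge\cos v-\frac1{2K}\ge\frac12\cos v,\qquad\cosh((1+\epsilon)u)\le(2K)^\epsilon\cosh u\le\frac32\cosh u.$$
Thus $K((1+\epsilon)f)\le3K$ by Lemma 3.2.

Fix $\lambda\in\mathbb R$. Let $\mathcal Y_\lambda$ be the spectral subspace of $T$ for $[\lambda,\lambda+\delta)$, and put $\omega=e^{(1+\epsilon)(f-\lambda)}$. Let $N$ be the least nonnegative constant with $\|y\|_\omega\le N\|y\|$ on $\mathcal Y_\lambda$. It is finite because $f$ is bounded.

Put $g=\max\{1-(f-\lambda),0\}$, and let $\psi$ be outer with
$$|\psi|^2=f-\lambda+g=\max\{f-\lambda,1\}.$$
Then $\psi^{\pm1}\in H^\infty$ and $|\psi|\ge1$. For $y\in H^2$ we have $|\psi|^2y=(T-\lambda)y+gy+Q(fy)$. Divide by $\bar\psi$ and apply $P$. The last term disappears, leaving
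$$y=\psi^{-1}P\Big(\bar\psi^{-1}\big((T-\lambda)y+gy\big)\Big).$$

The operator $T-\lambda$ maps $\mathcal Y_\lambda$ into itself with norm at most $\delta$. Also $g\,\omega^{1/2}\le2$, since $(1-s)e^{(1+\epsilon)s/2}\le2$ for $s\le1$. Therefore $N\le3K(\delta N+2)$, that is, $N\le12K$. Hölder's inequality gives the same bound with $1-\epsilon$ in place of $1+\epsilon$. So
$$\int|y|^2e^{(1\pm\epsilon)(f-\lambda)}\le144K^2\|y\|^2,\qquad y\in\mathcal Y_\lambda.\tag{4.5}$$

Write a general $y\in H^2$ as a finite orthogonal sum of vectors $y_k\in\mathcal Y_{k\delta}$, $k\in\mathbb Z$. The vector $x_k=e^{-T/2}y_k$ lies in $\mathcal Y_{k\delta}$ and has norm at most $e^{-k\delta/2}\|y_k\|$. For $k\le l$, apply the Cauchy–Schwarz inequality and (4.5), with the plus sign for $x_k$ and the minus sign for $x_l$:
$$\Big|\int x_k\bar x_le^f\Big|\le144K^2e^{-\epsilon\delta(l-k)/2}\|y_k\|\,\|y_l\|.$$
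Since $\sum_{m\in\mathbb Z}e^{-\epsilon\delta|m|/2}\le1+4/(\epsilon\delta)=1+24\pi K^2$, Schur's test completes the proof. ∎

**Theorem 4.8.** *Let $f$ be real, continuous and $2\pi$-periodic. Then $\kappa_n(f)$ converges, and*
$$C^{-1}[e^f]\le\lim_{n\to\infty}\kappa_n(f)\le C[e^f]^8.$$

*Proof.* We use the operators from the proof of Theorem 4.3. They are now uniformly bounded, so $\mathbf C_n\to\mathbf C$ and $\mathbf A_n\to\mathbf A$ strongly.

If $f$ is a trigonometric polynomial and $n$ is large, then
$$\Big\|c_n[f]-\sum_ma_mZ^m\Big\|=O(1/n),\qquad J_n\Big(\sum_ma_mZ^m-A_n[f]\Big)J_n^*=\mathbf W,$$
and $\mathbf W$ has finite rank. This is essentially the decomposition used in [6, 14]. The operators $\mathbf C_n$, $\mathbf A_n$ and $\mathbf W$ depend linearly on $f$ and have norm at most $\|f\|_\infty$. Hence, for every continuous $f$, the operator $\mathbf W$ is compact and $\mathbf C_n-\mathbf A_n\to\mathbf W$ in norm.

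A compact factor turns strong convergence of self-adjoint operators into norm convergence. Therefore
$$e^{-\mathbf C_n/2}e^{\mathbf A_n/2}=I-\int_0^{1/2}e^{-s\mathbf C_n}(\mathbf C_n-\mathbf A_n)e^{s\mathbf A_n}\,ds$$
converges in norm to $e^{-\mathbf C/2}e^{\mathbf A/2}$. It is the identity on the orthogonal complement of the range of $J_n$, which by (2.2) does not affect its condition number. Thus
$$\lim_{n\to\infty}\kappa_n(f)=\big\|e^{-\mathbf C/2}e^{\mathbf A/2}\big\|^2\,\big\|e^{\mathbf C/2}e^{-\mathbf A/2}\big\|^2.$$

On $H^2$ the operator $\mathbf A$ equals $T$. The antiunitary map $x\mapsto\bar z\bar x$ commutes with $\mathbf A$ and $\mathbf C$ and exchanges $H^2$ with its orthogonal complement. So Lemma 4.7 bounds the second factor by $CK(f)^4$. Applied to $-f$, it gives the same bound for the first factor. Together with Theorem 4.3 this yields
$$K(f)^2\le\lim_{n\to\infty}\kappa_n(f)\le CK(f)^8,$$
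and Lemma 3.1 finishes the proof. ∎

**Remark.** We do not claim that the exponent $8$ is the best possible.

## 5. Extension to complex-valued generating functions

For complex $f$, the method of [14] applies conjugate gradients to the normal equations of $X_n=e^{-c_n[f]}e^{A_n[f]}$. Lemma 4.1 gives a sufficient condition for these to be well conditioned. By Fefferman's theorem [11], a real function has bounded mean oscillation exactly when it has the form $u+\tilde v$ with real bounded $u$ and $v$.

**Corollary 5.1.** *Let $f\in L^1$ be complex-valued. Suppose that $e^{2\operatorname{Re}f}\in\mathcal A_2$ and that $\operatorname{Im}f$ has bounded mean oscillation. Then the eigenvalues of $X_n^*X_n$ lie in a compact subinterval of $(0,\infty)$ that does not depend on $n$.*

*Proof.* By Lemmas 3.1 and 3.2 and Fefferman's theorem, $g=-2f$ has the form required in Lemma 4.1. Put $y=e^{-A_n[g]/2}x$. The matrix $c_n[g]$ is normal with Hermitian part $c_n[u+\tilde v]$, so
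$$\|X_nx\|^2=\big\langle e^{c_n[u+\tilde v]}y,y\big\rangle.$$
By Lemma 3.3 and the boundedness of $u$, this is comparable to $\int|y|^2e^{\tilde v}$, uniformly in $n$. By Lemma 4.1 that integral is comparable to $\|x\|^2$. ∎

## 6. Examples

**Example 1.** Let $\Omega_n$ have zero diagonal and off-diagonal entries $1/|j-k|$. It is generated by the unbounded function $f=-2\log|1-z|$. Its trace is zero, and its Rayleigh quotient at the vector of ones is $2\log n+O(1)$. So for fixed real $t$, the condition number of $e^{t\Omega_n}$ grows at least like $n^{2|t|}$.

We have $tf=\tilde v$ with $v(\theta)=t(\theta-\pi)$ on $(0,2\pi)$. Theorem 4.2 gives
$$\kappa_n(tf)\le(e\sec\pi t)^{16}\qquad\text{for }|t|<\tfrac12\text{ and all }n.$$
For $|t|\ge\frac12$, one of the functions $e^{\pm tf}$ is not integrable. By Corollary 4.4, the condition numbers then tend to infinity for every choice of Hermitian positive definite circulants. Circulant preconditioning of this semigroup therefore has a critical time, $t=\frac12$.

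**Example 2.** The first numerical test in [14] uses $f(\theta)=\frac43\theta\cos\theta$ on $(-\pi,\pi)$. Its periodic extension jumps at $\pi$ from $-h$ to $h$, where $h=4\pi/3=\|f\|_\infty$.

In any representation $f=\gamma+u+\tilde v$ with real bounded $u,v$, we must have $\|u\|_\infty\ge h$. Otherwise $\tilde v(\pi+s)-\tilde v(\pi-s)$ would exceed a positive constant for almost all small $s>0$. The conjugate Poisson integral of $\tilde v$ would then be unbounded on the radius ending at $-1$. This is impossible, since up to a constant it is the Poisson integral of $-v$.

Lemma 3.2 therefore gives $K(f)\ge\cosh h$, and Theorem 4.3 yields
$$\liminf_{n\to\infty}\kappa_n(f)\ge e^{8\pi/3}\ge\sup_n\kappa\big(e^{A_n[f]}\big).$$
In the limit, the preconditioner does not reduce the condition number of this example at all. This does not conflict with the gains reported in [14] for $n\le1024$, which are attributed there to the clustering of most eigenvalues.
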